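# The Worst Case of Column Generation under MultiNomial Logit Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Assortment policies under resource constraints rest on a linear program with one variable per assortment, which is usually solved by Column Generation (CG). Under the MultiNomial Logit (MNL) model, each iteration of CG is cheap. We ask how many iterations are needed. We first show that, with $N$ products and $K\le N/2$ resources, the worst case is $\exp(\Theta(K\log(N/K)))$. The lower bound holds when each product uses a single resource, and it involves no ties. We then give instances with polynomially bounded data on which CG earns a vanishing fraction of the optimum for $2^{\Omega(N/\log N)}$ iterations, under any tie-breaking rule. Lower bounds also hold for cardinality constraints, partition constraints and warm starts.

## 1 Introduction

A seller with limited resources has to decide how often to offer each assortment. The standard tool for this decision is the choice-based linear program. It has exponentially many variables, so it is solved by CG. The seller keeps a pool of assortments, optimizes over the pool, and uses the resulting resource prices to find the best assortment to add.

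Cheung and Simchi-Levi [2017] build on this method in their policy Online$(\tau)$, which estimates an unknown MNL model and then solves the estimated program. They describe the policy as efficient for two reasons. The best assortment to add can be found in polynomial time, and CG stopped within 50 iterations in all their experiments, even with millions of assortments. The first reason is a theorem and the second is an observation. Does the structure of the MNL model guarantee that the number of iterations is small?

In this paper, we show that it does not. Take $n$ parallel flights with two fares each. CG can generate $2^{n+1}-2$ assortments on such an instance, although it never discards one. The cause is that an assortment bundles the decisions for all resources. Once CG learns to reserve a large resource for its high fare, every stored assortment that sells the low fare becomes useless. What those assortments recorded about the smaller resources must then be rebuilt. We use this mechanism to determine the worst case of CG, and we show that it persists with small numbers and estimation error.

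## 2 Literature Review and Our Contributions

**Offline assortment optimization.** The choice-based program and its solution by CG are due to Gallego et al. [2004] and Liu and van Ryzin [2008]. CG remains the usual method for general choice models [Fadin and Topaloglu, 2026]. Its complexity has been studied through the cost of one iteration. This cost is polynomial under MNL, also with cardinality or partition constraints [Rusmevichientong et al., 2010; Davis et al., 2013], while the subproblem is NP-hard for mixtures of MNL models [Bront et al., 2009]. We know of no earlier superpolynomial lower bound on the number of iterations for this program. We give one, with an upper bound that matches it up to a constant factor in the exponent.

Our results concern the algorithm. Under MNL, the program itself can be solved in polynomial time, by the ellipsoid method or, for unrestricted assortments, by the compact formulation of Gallego et al. [2015].

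**Online assortment optimization.** Miao et al. [2021] and Aznag et al. [2021] improve the regret bounds of Cheung and Simchi-Levi [2017] with polynomial-time policies. They do not bound the iterations of CG. We show that Online$(\tau)$ can lose almost all of its revenue if CG is stopped early.

**Cutting planes.** In the dual, CG is the method of Kelley [1960]. Dadush et al. [2022] point out that this method lacks general quantitative guarantees. The classical exponential example [Nesterov, 2004, §3.3.2] uses a nonpolyhedral function and a bad choice among many minimizers. Klein and Young [1999] prove polynomial lower bounds for all Dantzig–Wolfe-type packing algorithms. Birge and Louveaux [1988] compare aggregated and separate cuts through upper bounds.

Zhang and Sandholm [2024] prove exponential bounds for the related double oracle algorithm. Their bound without tie-breaking assumptions uses partially observable games, and their bounds for tree-form games use adversarial ties. Our instances have a polynomial-time subproblem and need no assumption on ties.

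**Exponential examples.** Simulating a counter with widely separated scales goes back to Klee and Minty [1972]. De Loera et al. [2020] give an exponential example for Wolfe's method. Both the simplex method and Wolfe's method drop columns as they proceed. CG re-optimizes over every column it has seen, so our construction has to make the old columns irrelevant.

## 3 Problem Definition

We use the model of Cheung and Simchi-Levi [2017]. There is a set $\mathcal N$ of $N$ products, and there are $K$ resources. Product $i$ has a fare $r(i)\in[0,1]$, a utility parameter $v(i)>0$ and a consumption vector $a(i)\in\{0,1\}^K$. Resource $k$ has capacity $c(k)>0$ per period. The allowed assortments form a family $\mathcal S$ that contains $\emptyset$ and all singletons.

Write $v(S)=\sum_{i\in S}v(i)$. A customer who is offered $S$ buys $i\in S$ with probability $\varphi(i,S)=v(i)/(1+v(S))$. The program LP$(v)$ is

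$$
\max\ \sum_{S\in\mathcal S}y(S)\sum_{i\in S}r(i)\varphi(i,S)
\quad\text{s.t.}\quad
\sum_{S\in\mathcal S}y(S)\sum_{i\in S}a(i)\varphi(i,S)\le c,\quad \sum_{S\in\mathcal S} y(S)=1,\quad y\ge0 .
$$

Its optimal value is denoted Opt.

**Column Generation.** For prices $\lambda\in\mathbb R^K_{\ge0}$, define

$$
\tilde r(i)=r(i)-\lambda\cdot a(i),\qquad G_S(\lambda)=-\sum_{i\in S}v(i)\tilde r(i),\qquad \tilde R(S)=\frac{-G_S(\lambda)}{1+v(S)} .
$$

When LP$(v)$ is restricted to a pool $\mathcal P\ni\emptyset$, its dual is

$$
\min\ c\cdot\lambda+z\quad\text{s.t.}\quad G_S(\lambda)+(1+v(S))z\ge0\ \ \forall S\in\mathcal P,\qquad\lambda\ge0. \tag{1}
$$

The constraint for $\emptyset$ reads $z\ge0$. Unless stated otherwise, CG starts from $\mathcal P=\{\emptyset\}$. It repeats three steps.

1. Compute an optimal solution $(\lambda,z)$ of (1). We call $c\cdot\lambda+z$ the *value* of the iteration. It is the best revenue attainable with the pool.
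2. Compute $\zeta=\max_{S\in\mathcal S}\tilde R(S)$.
3. If $\zeta\le z$, stop. Otherwise add a maximizer to $\mathcal P$.

Multiplying all fares by one constant does not change the run. We therefore allow fares above 1 in our constructions.

We call $v(i)(\tilde r(i)-\zeta)$ the *score* of product $i$. The following fact is standard [Rusmevichientong et al., 2010].

**Lemma 3.1.** *An assortment maximizes $\tilde R$ over $\mathcal S$ if and only if it maximizes the total score over $\mathcal S$.*

Indeed, the total score of $S$ equals $\zeta+(1+v(S))(\tilde R(S)-\zeta)$.

## 4 The Number of Iterations of CG

Our first result gives the exact length of the run on a family of simple instances.

**Theorem 4.1.** *Let $n\ge1$, let $m\ge 2$ be even, and let $\varepsilon>0$. There is an instance with $n$ resources and $m$ products per resource, each product using only its own resource, and with $\mathcal S=2^{\mathcal N}$, such that:*

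1. *CG adds exactly $2\big((m/2+1)^n-1\big)$ assortments.*
2. *Whenever CG adds an assortment, the optimal solutions in Steps 1 and 2 are unique.*
3. *In the first half of these iterations, the value is at most $\varepsilon\,\mathrm{Opt}$.*

*The same holds for the partition family, which allows at most one product per resource. The instances have size polynomial in $n$, $m$ and $\log(1/\varepsilon)$.*

The partition family has $(m+1)^n$ members, so CG enumerates at least a $2^{-n}$ fraction of them, however large $m$ is. For unrestricted assortments, there is a matching upper bound.

**Theorem 4.2.** *Let $\mathcal S=2^{\mathcal N}$ and $N\ge2K$. On every instance, CG adds at most $(2eN/(K+1))^{K+1}$ assortments. If each product uses exactly one resource, it adds at most $(2N/K+1)^K$. The worst case over all instances is $\exp(\Theta(K\log(N/K)))$.*

**The counter.** The instance behind Theorem 4.1 has products $(j,o)$, where $j\in\{1,\dots,n\}$ is the *level* and $o\in\{1,\dots,m\}$ is the fare class. Level $j$ uses resource $j$. Fix an integer $\Lambda$ and set

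$$
N_0=nm,\qquad \Lambda\ge16N_0^2,\qquad \eta=2N_0/\Lambda,\qquad M=8\Lambda^m .
$$

Given weights $u(j,o)\in[1,2]$, the data are

$$
r(j,o)=r_o:=\Lambda^{o-m},\qquad v(j,o)=u(j,o)\,\Lambda^{-o},\qquad c(j)=M^{j-n-1}. \tag{2}
$$

For $\mathcal S=2^{\mathcal N}$, the weights are arbitrary. For the partition family, we take $u(j,o)=2-o/N_0$.

**Cardinality constraints.** The family $\{S:|S|\le B\}$ has $\Theta(N^B)$ members for fixed $B$. CG can generate on the order of the square root of this number.

**Theorem 4.3.** *For $N\ge3$ and $B\ge1$, there is an instance with $\mathcal S=\{S:|S|\le B\}$ on which CG adds at least $\binom{\lfloor (N-1)/2\rfloor}{\lceil B/2\rceil}$ assortments, whichever optimal solutions it chooses.*

**Small numbers.** The capacities in (2) span an exponential range. This leaves open the possibility that CG is pseudo-polynomial, or that it quickly finds a good approximation on well-scaled data. Our next theorem excludes both.

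**Theorem 4.4.** *For every $n\ge2$, there is an instance with $\mathcal S=2^{\mathcal N}$ and $N,K=O(n\log n)$ with the following properties.*

1. *Each product uses at most four resources. Each $r(i)$, $v(i)$ and $c(k)$ is a ratio of positive integers bounded by a polynomial in $n$.*
2. *Whichever optimal solutions it chooses, CG adds more than $2^n$ assortments. The value of each of the first $2^n$ iterations is at most $\mathrm{Opt}/(8n)$.*

*Property 2 persists if each $v(i)$ is multiplied by its own factor in $[1,2]$.*

Because of the last sentence, the bound also applies to an estimated model. Recall that Online$(\tau)$ offers singletons for $\tau$ of the $T$ periods. It then computes the maximum likelihood estimate $\hat v$ and samples assortments from a solution of LP$(\hat v)$.

**Corollary 4.5.** *There are instances with $N=O(n\log n)$ on which, for all $T$ above a polynomial in $n$, the policy Online$(T^{2/3})$ with CG limited to $2^n$ iterations has expected revenue at most $T\,\mathrm{Opt}/n$.*

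**Warm starts.** It is natural to put the singletons in the initial pool, and this solves instance (2) at once. However, even a pool containing all small assortments fails in general.

**Theorem 4.6.** *For $n,s\ge1$, there is an instance with $\mathcal S=2^{\mathcal N}$ and $N=3n+16s$ with the following property. Let the initial pool contain $\emptyset$ and all singletons, and no assortment of size above $s$. Then CG adds $2^{n+1}-1$ assortments, whichever optimal solutions it chooses.*

Theorem 4.1 is proved in §5 and Appendix A. The other results are proved in Appendices B–E.

## 5 Overview of the Proof for Theorem 4.1

We solve Steps 1 and 2 in closed form, and then follow the run. Put $w(i)=v(i)r(i)$ and $W=\sum_i w(i)$. By (2),

$$
w(i)=u(i)\Lambda^{-m},\qquad W\le2N_0\Lambda^{-m}=\eta r_1,\qquad v(\mathcal N)\le\eta\le\frac1{8N_0}. \tag{3}
$$

**Solving Step 1.** Given a pool $\mathcal P$, define prices $\lambda^{\mathcal P}$ for $j=n,n-1,\dots,1$ in turn. Let $\lambda^{\mathcal P}_j$ be the least nonnegative number such that $G_S(\lambda^{\mathcal P})\ge0$ for every $S\in\mathcal P$ whose lowest level is $j$. This is well defined, since such a constraint involves only levels $j,\dots,n$ and is increasing in $\lambda_j$.

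**Lemma 5.1.** *Let $\gamma_1,\dots,\gamma_{n+1}>0$ satisfy $\gamma_{j+1}\ge M\gamma_j$. Among all $(\lambda,z)\ge0$ with $G_S(\lambda)+3z\ge0$ for all $S\in\mathcal P$, the unique minimizer of $\sum_{j\le n}\gamma_j\lambda_j+\gamma_{n+1}z$ is $(\lambda^{\mathcal P},0)$.*

The feasible set of (1) lies inside the set in the lemma and contains $(\lambda^{\mathcal P},0)$. Taking $\gamma=(c,1)$ shows that this point is the unique optimum of (1).

Define the intervals

$$
I_0=\{0\},\qquad I_o=[r_o,\,2N_0r_o]\quad(1\le o\le m).
$$

They are disjoint and increasing, because $2N_0r_o=\eta r_{o+1}$. The next lemma describes the two ways in which a stored assortment can act.

**Lemma 5.2.** *Let $\lambda\ge0$.*

*(a) If $S$ contains $(l,o)$ with $o<m$, and $\lambda_l\ge r_{o+1}$, then $G_S(\lambda)>0$ whatever the other prices are.*

*(b) Let $S=Q\cup H$, where $Q$ is a nonempty set of level-$j$ products with lowest class $o$, and $H$ lies above level $j$. Suppose that $G_H(\lambda)\le0$. Then $G_S$, as a function of $\lambda_j$, has its root in $I_o$.*

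In case (a), we call $S$ *obsolete*.

**Solving Step 2.** If $\lambda_j\in I_\sigma$, we call the products $(j,o)$ with $o>\sigma$ *open*, and those with $o\le\sigma$ *closed*.

**Lemma 5.3.** *Suppose that some product is open. Then $0<\zeta\le W$, and every closed product has a negative score. Every product $i$ has score at most $u(i)\Lambda^{-m}$. Every open product $i$ has score at least $\big(u(i)-\frac1{2N_0}\big)\Lambda^{-m}>0$.*

For $\sigma<m$, let $Q(j,\sigma)=\{(j,o):o>\sigma\}$ in the unrestricted family, and $Q(j,\sigma)=\{(j,\sigma+1)\}$ in the partition family. Let $Q(j,m)=\emptyset$. For a *state* $\sigma\in\{0,\dots,m\}^n$, put $S(\sigma)=\bigcup_jQ(j,\sigma_j)$.

Suppose that $z=0$ and $\lambda_j\in I_{\sigma_j}$ for all $j$. If $\sigma\ne(m,\dots,m)$, Lemmas 3.1 and 5.3 show that $S(\sigma)$ is the unique maximizer in Step 2, and CG adds it. If $\sigma=(m,\dots,m)$, then $\zeta=0$ and CG stops.

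**Following the run.** Let $p=m/2$. Order the vectors $d\in\{0,\dots,p\}^n$ as increasing base-$(p+1)$ numbers, with $d_n$ the most significant digit. For $d\ne(p,\dots,p)$, let $j(d)$ be the least $j$ with $d_j<p$.

We form a list of states. Each $d\ne(p,\dots,p)$ in turn contributes $2d$ and then $2d+\mathbf e_{j(d)}$, where $\mathbf e_j$ is the $j$th unit vector. The list ends with $(m,\dots,m)$.

**Lemma 5.4.** *Let $\sigma$ be a state of the list. Let $\mathcal P$ consist of $\emptyset$ and the assortments $S(\sigma')$ of all earlier states $\sigma'$. Then $\lambda^{\mathcal P}_j\in I_{\sigma_j}$ for every $j$.*

By induction, CG passes through the whole list. This proves parts 1 and 2 of the theorem.

For part 3, consider the first $2p(p+1)^{n-1}$ iterations, which are those with $d_n<p$. They make up at least half of the iterations that add an assortment. In each of them, $\lambda_n\le2N_0r_{m-1}=\eta$ and $\lambda_j\le2N_0$ for all $j$. The value is therefore at most

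$$
\eta c(n)+\frac{2N_0c(n)}{M-1}\le2\eta c(n).
$$

On the other hand, offering $\{(n,m)\}$ with probability at most $2\Lambda^mc(n)<1$ sells all of resource $n$ at fare 1. Hence

$$
\mathrm{Opt}\ge c(n). \tag{4}
$$

Choosing $\Lambda\ge4N_0/\varepsilon$ completes the proof. ∎

## 6 A Numerical Example

Table 1 shows the exact run for $n=m=2$, $u\equiv1$ and unrestricted assortments. We write $L_j=(j,1)$ for the low fare and $H_j=(j,2)$ for the high fare.

| Iteration | $\lambda_1$ | $\lambda_2$ | Assortment added |
|---|---|---|---|
| 1 | $0$ | $0$ | $L_1,H_1,L_2,H_2$ |
| 2 | $4/(\Lambda+1)$ | $0$ | $H_1,L_2,H_2$ |
| 3 | $3$ | $0$ | $L_2,H_2$ |
| 4 | $1$ | $2/(\Lambda+1)$ | $H_2$ |
| 5 | $0$ | $1$ | $L_1,H_1$ |
| 6 | $2/(\Lambda+1)$ | $1$ | $H_1$ |
| 7 | $1$ | $1$ | stop |

*Table 1: The run of CG on two resources.*

In iteration 4, resource 1 already has its optimal price. In iteration 5, the price of resource 2 jumps to 1. The first two assortments contain $L_2$, so they become obsolete, and $\lambda_1$ falls back to 0. Each further resource repeats this reset and doubles the length of the run.

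## 7 Conclusion and Future Directions

The MNL model makes one iteration of CG cheap, but it does not make the iterations few. This is consistent with the fast convergence observed on random instances. A worst-case guarantee for Online$(\tau)$ requires a different solver, such as a compact formulation.

Three questions remain. First, for cardinality constraints, the worst-case exponent of $N$ lies between $\lceil B/2\rceil$ and $B$, and we do not know its value. Second, our bounds concern CG with one best assortment per iteration, and do not cover stabilized or multi-column variants. Third, it would be interesting to explain the observed behavior by a smoothed analysis. By Theorem 4.4, multiplicative perturbations of $v$ alone will not suffice.

## Appendix A. Proofs for the Lemmas in Section 5

### A.1 Proof of Lemma 5.1

Let $(\lambda,z)$ be feasible. Put $\delta_j=\lambda_j-\lambda_j^{\mathcal P}$ for $j\le n$, and $\delta_{n+1}=z\ge0$. Writing $\delta^+$ and $\delta^-$ for positive and negative parts, we claim that

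$$
\delta_j^-\le3\Lambda^m\sum_{l>j}\delta_l^+\qquad(j\le n). \tag{5}
$$

If $\lambda_j^{\mathcal P}=0$, then $\delta_j^-=0$. Otherwise, some $S\in\mathcal P$ with lowest level $j$ has $G_S(\lambda^{\mathcal P})=0$. Let $V_l$ be the sum of $v(i)$ over the level-$l$ products of $S$. Feasibility gives

$$
V_j\delta_j+\sum_{j<l\le n}V_l\delta_l+3\delta_{n+1}\ge0 .
$$

Since $V_j\ge\Lambda^{-m}$ and $0\le V_l\le1$, this proves (5).

Next, $3\Lambda^m\sum_{j<l}\gamma_j\le\frac{3M}{8(M-1)}\gamma_l\le\frac12\gamma_l$. Therefore

$$
\sum_l\gamma_l\delta_l\ \ge\ \sum_l\delta_l^+\Big(\gamma_l-3\Lambda^m\sum_{j<l}\gamma_j\Big)\ \ge\ \frac12\sum_l\gamma_l\delta_l^+ .
$$

The right side is positive unless $\delta^+=0$. In that case, (5) gives $\delta=0$. ∎

### A.2 Proof of Lemma 5.2

For (a), we use (3) to get

$$
G_S(\lambda)\ge v(l,o)\lambda_l-W\ge\Lambda^{1-m}-2N_0\Lambda^{-m}>0 .
$$

For (b), the root is

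$$
\mu=\frac{\sum_{i\in Q}w(i)-G_H(\lambda)}{v(Q)} .
$$

Since $G_H\le0$, the root is at least the $v$-weighted average fare of $Q$, which is at least $r_o$. Since $-G_H\le\sum_{i\in H}w(i)$, the numerator is at most $W$. Also $v(Q)\ge\Lambda^{-o}$. Hence $\mu\le2N_0\Lambda^{o-m}=2N_0r_o$. ∎

### A.3 Proof of Lemma 5.3

An open product $(j,o)$ has $\lambda_j\le\eta r_o$. Its singleton therefore has $\tilde R>0$, and so $\zeta>0$. For every $S$, we have $\tilde R(S)\le\sum_{i\in S}w(i)\le W$.

A closed product has $\tilde r\le0$, so its score is negative. Every score is at most $w(i)$. Finally, $\zeta\le\eta r_1$, so an open product has score at least $(1-2\eta)w(i)$. This is at least $(u(i)-4\eta)\Lambda^{-m}$, and $4\eta\le1/(2N_0)$. ∎

### A.4 Proof of Lemma 5.4

Write $\lambda=\lambda^{\mathcal P}$, and let $\sigma$ be $2d$ or $2d+\mathbf e_{j(d)}$. For each level $j$, put

$$
H_j=\bigcup_{l>j}Q(l,2d_l).
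$$

We prove two statements by downward induction on $j$:

- $\lambda_j\in I_{\sigma_j}$;
- if $\sigma_j\ge1$, then $G_S(\lambda)=0$ for $S=Q(j,\sigma_j-1)\cup H_j$.

Consider a member of $\mathcal P$ with lowest level $j$. It comes from a vector $d'$ with $j(d')=j$ that is not later than $d$.

*Case 1: $d'$ and $d$ differ above level $j$.* At the highest level $l$ where they differ, $d'_l<d_l$. The member contains $(l,2d'_l+1)$. By induction, $\lambda_l\ge r_{2d_l}\ge r_{2d'_l+2}$. By Lemma 5.2(a), the member is obsolete and places no restriction on $\lambda_j$.

*Case 2: $d'$ and $d$ agree above level $j$.* The member has the form $Q(j,t)\cup H_j$, with $t\in\{2d'_j,2d'_j+1\}$. We determine which $t$ occur.

- If $d'_j<d_j$, then $d'$ precedes $d$, and both values of $t$ occur.
- If $d'_j>d_j$, then $d'$ is later than $d$, and neither occurs.
- If $d'_j=d_j$, then $d'$ is at least as late as $d$, because its lower digits all equal $p$. A member occurs only if $d'=d$ and $\sigma=2d+\mathbf e_j$. It then has $t=2d_j$.

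Thus the members in Case 2 are exactly the sets $Q(j,t)\cup H_j$ with $0\le t<\sigma_j$.

We check that $G_{H_j}(\lambda)\le0$. If $\sigma_l=2d_l$ for all $l>j$, then every product in $H_j$ is open, and the claim follows. Otherwise, $\sigma=2d+\mathbf e_l$ with $l=j(d)>j$. All digits of $d$ below level $l$ equal $p$, so $H_j=Q(l,\sigma_l-1)\cup H_l$. The induction hypothesis at level $l$ then gives $G_{H_j}(\lambda)=0$.

By Lemma 5.2(b), the member indexed by $t$ has its root in $I_{t+1}$. If $\sigma_j=0$, there is no such member and $\lambda_j=0$. Otherwise $\lambda_j$ is the largest root, which belongs to $t=\sigma_j-1$. Both statements follow. ∎

## Appendix B. Proof of Theorem 4.2

To each iteration that adds an assortment, assign the vector of signs of $\tilde r(i)-\zeta$ for $i\in\mathcal N$. Suppose that two such iterations have the same vector. By Lemma 3.1, the assortment $S$ added in the earlier one is also a maximizer in the later one. By then $S\in\mathcal P$, so $\zeta=\tilde R(S)\le z$, which is a contradiction. The sign vectors are therefore distinct.

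They are sign vectors of $N$ affine functions of $(\lambda,\zeta)\in\mathbb R^{K+1}$. Let $F(N,q)$ be the largest possible number of sign vectors of $N$ affine functions in dimension $q$. A new function splits a cell into at most three parts, and only if the cell meets its zero hyperplane. Hence

$$
F(N,q)\le F(N-1,q)+2F(N-1,q-1),\qquad F(N,0)=F(0,q)=1 .
$$

This gives $F(N,q)\le\sum_{i\le q}2^i\binom Ni\le(2eN/q)^q$ for $q\le N$. Taking $q=K+1$ proves the first bound.

Now suppose that each product uses exactly one resource, and that $N_k$ products use resource $k$. Their signs depend only on the position of $\lambda_k+\zeta$ among $N_k$ fares. So there are at most $\prod_k(2N_k+1)\le(2N/K+1)^K$ sign vectors.

For the lower bound, apply Theorem 4.1 with $n=K$ and $p=\lfloor N/2K\rfloor$. Pad the instance with zero-fare products, which have negative scores whenever an assortment is added. CG then adds at least $(p+1)^K$ assortments, and $p+1\ge\max\{2,N/2K\}\ge\sqrt{N/K}$. ∎

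## Appendix C. Proof of Theorem 4.3

Let $n=\lfloor(N-1)/2\rfloor$ and $b=\lceil B/2\rceil-1$. We may assume $b<n$, since otherwise the bound is zero.

Take the counter with $m=2$ and $n+1$ levels. Let the weights $u$ increase in steps of $1/N_0$ along $(1,1),(1,2),(2,1),(2,2),\dots$. Delete $(n+1,1)$. If $B$ is odd, delete $(n+1,2)$ as well. Let $X$ be what remains of level $n+1$, so that $B=|X|+2b+1$. Pad with zero-fare products. Lemmas 5.1–5.3 remain valid.

For a nonempty $U\subseteq\{1,\dots,n\}$, define

$$
E(U)=X\cup\{(l,1),(l,2):l\in U\},\qquad O(U)=E(U)\setminus\{(\min U,1)\}.
$$

Order the sets $U$ by decreasing $\sum_{l\in U}2^l$. Each $U$ in turn contributes $E(U)$ to a list if $|U|\le b$, and then $O(U)$ if $|U|\le b+1$. The list has at least $\binom n{b+1}$ entries. We show that CG generates it in order.

Fix an entry belonging to $U$, and let the pool consist of $\emptyset$ and all earlier entries. Put $j^*=\min U$. Call the entry *second* if it is $O(U)$ and $|U|\le b$. No entry has lowest level $n+1$, so $\lambda_{n+1}=0$. We claim:

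1. For $j^*<j\le n$, we have $\lambda_j=0$ if $j\in U$, and $\lambda_j\in I_2$ if $j\notin U$.
2. If the entry is second, then $\lambda_{j^*}\in I_1$ and $G_{E(U)}(\lambda)=0$. Otherwise $\lambda_{j^*}=0$.
3. If $|U|\le b$, then $\lambda_j\in I_2$ for all $j<j^*$.

We use downward induction over the levels covered by these claims. A pool member with lowest level $j$ belongs to a set $U'$ with $\min U'=j$ that is not later than $U$.

Suppose that $U'$ and $U$ differ above $j$. The highest level $l$ where they differ lies in $U'\setminus U$. The member contains $(l,1)$, and $\lambda_l\in I_2$ by induction, so the member is obsolete.

This leaves only $U'=\{j\}\cup\{l\in U:l>j\}$. Let $H$ be the part of $E(U')$ above level $j$. All prices on $H$ are zero, unless $j<j^*$ and the entry is second. In that case $H=E(U)$ and $G_H=0$. So $G_H\le0$ always holds, and Lemma 5.2(b) applies. There are three cases.

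- If $j\in U$ and $j>j^*$, then $U'$ is later than $U$. Hence $\lambda_j=0$.
- If $j=j^*$, then $U'=U$. The only possible member is $E(U)$, which is present exactly when the entry is second. This gives claim 2.
- If $j\notin U$, then $U'$ precedes $U$ and $|U'|\le b+1$. So $O(U')$ is present, with root in $I_2$. If $E(U')$ is present, its root lies in $I_1$. Hence $\lambda_j\in I_2$.

This proves the claims.

If $|U|\le b$, the open products are exactly those of the entry, and there are at most $B$ of them. If $|U|=b+1$, then $O(U)$ consists of $B$ open products. Every other product is either closed or has a weight smaller than theirs by at least $1/N_0$. In both cases, Lemmas 3.1 and 5.3 show that the entry is the unique maximizer. Since $\zeta>0=z$, CG adds it. ∎

## Appendix D. Proofs of Theorem 4.4 and Corollary 4.5

We replace the exponentially small capacities in (2) by a network that repeatedly halves a unit of spare capacity. CG first adds the products of this network one at a time, and then runs the counter.

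### D.1 The instance

Take the counter with $m=2$, $n$ levels and $u\equiv1$. Let $\Lambda$ be the power of two in $[64n^2,128n^2)$, so that $\eta\le1/(16n)$. Write $M=8\Lambda^2=2^L$ and $J=(n-1)L$. Level $n$ keeps its own resource, now with capacity $c(n)=1/(2M)$. Put $\kappa=c(n)/(MJ^2)$.

For each stage $s=1,\dots,J$, create four resources $b_s,e_s,e'_s,f_s$ with capacities $\kappa,2\kappa,3\kappa,4\kappa$ respectively. Create also three *network products*, each with utility parameter $40J$:

| Product | Resources | Fare |
|---|---|---|
| $h_s$ | $b_s,\ e_s,\ e'_s,\ f_{s-1}$ | $30J+s$ |
| $g_s$ | $e_s,\ f_s$ | $20J+2s$ |
| $g'_s$ | $e'_s,\ f_s$ | $20J+2s-1$ |

The resource $f_0$ is omitted, and we set $\lambda(f_0)=0$. For $j<n$, the counter products of level $j$ use the resource $b_{jL}$, and we write $\lambda_j=\lambda(b_{jL})$.

After dividing all fares by $31J$, property 1 holds. Below, we use only that $u\in[1,2]$ and that each network product has $v\ge40J$. This gives the last sentence of the theorem.

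### D.2 The first $3J$ iterations

The network fares are distinct integers. We show that CG adds the network singletons in decreasing order of fare. In this order, all products $h_s$ come first, and $g_s$ precedes $g'_s$.

Suppose that the pool consists of $\emptyset$ and an initial segment of this order, and let $i$ be the next product. In any feasible solution of the restricted program, the sales rates of $h_s,g_s,g'_s$ are at most $\kappa,2\kappa,3\kappa$ respectively. An offered singleton sells with probability at least $1/2$. Thus $y(\emptyset)\ge1-12\kappa J>0$.

Moreover, every resource used by $i$ is slack:

- If $i=h_s$, no product in the pool uses these resources.
- If $i=g_s$, the loads on $e_s$ and $f_s$ are at most $\kappa$.
- If $i=g'_s$, the load on $e'_s$ is at most $\kappa$, and the load on $f_s$ is at most $3\kappa$.

By complementary slackness, every optimal solution of (1) has $z=0$ and $\tilde r(i)=r(i)$. Products already in the pool then have $\tilde r\le0$. All remaining products other than $i$ have $\tilde r\le r\le r(i)-1$.

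Finally,

$$
r(i)>\zeta\ge\tilde R(\{i\})=r(i)-\frac{r(i)}{1+v(i)}>r(i)-1 .
$$

So $i$ has a positive score and every other product has a negative score. CG adds $\{i\}$.

### D.3 The remaining iterations

Now let the pool consist of $\emptyset$, all network singletons, and a family $\mathcal P$ of sets of counter products. Write $\pi(i)=\lambda\cdot a(i)$. The network resources contribute

$$
\kappa\Big[\sum_s\big(\pi(h_s)+\pi(g_s)+2\pi(g'_s)\big)+\lambda(f_J)\Big]
$$

to the objective of (1). We also have the identity

$$
\lambda(f_s)=\tfrac12\big[\lambda(f_{s-1})+\lambda(b_s)+\pi(g_s)+\pi(g'_s)-\pi(h_s)\big]. \tag{6}
$$

Put $\beta_s=2^{s-J-1}\le1/2$, and define

$$
\omega(h_s)=1-\beta_s,\qquad\omega(g_s)=1+\beta_s,\qquad\omega(g'_s)=2+\beta_s .
$$

These numbers are positive, and their sum $\Omega$ over all stages is at most $4.5J$. Unrolling (6), the objective of (1) becomes

$$
\kappa\sum_i\omega(i)r(i)
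+\kappa\sum_i\omega(i)\big(\pi(i)-r(i)+2z\big)
+\kappa\sum_s\beta_s\lambda(b_s)+c(n)\lambda_n+(1-2\kappa\Omega)z, \tag{7}
$$

where $i$ ranges over the network products.

The first term is constant. Each summand in the second term is nonnegative, by the constraint for $\{i\}$. Also $1-2\kappa\Omega\ge1/2$. The coefficients

$$
\gamma_j=\kappa\beta_{jL}\ \ (j<n),\qquad\gamma_n=c(n),\qquad\gamma_{n+1}=1/2
$$

satisfy the hypothesis of Lemma 5.1. Hence (7) is at least the constant term plus $\sum_{j\le n}\gamma_j\lambda^{\mathcal P}_j$. Equality holds exactly when:

- $z=0$ and the level prices equal $\lambda^{\mathcal P}$;
- all other prices $\lambda(b_s)$ vanish;
- $\pi(i)=r(i)$ for every network product.

We check that these conditions can be met whenever $\mathcal P$ is an initial segment of the run in §5. By Lemma 5.4, $\lambda(b_s)\le2N_0=4n\le7J$. Define $\lambda(f_s)$ recursively by (6), with $r$ in place of $\pi$. Then set

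$$
\lambda(e_s)=r(g_s)-\lambda(f_s),\qquad\lambda(e'_s)=r(g'_s)-\lambda(f_s).
$$

This gives $\pi=r$ on the network products. Since $r(g_s)+r(g'_s)-r(h_s)\in[10J,13J]$, induction gives $0\le\lambda(f_s)\le20J$. All prices are therefore nonnegative, and this point is the unique optimum of (1).

At this optimum, every network product has $\tilde r=0$. So the network products do not affect $\zeta$, and they have negative scores while a counter product is open. CG therefore follows the list of §5 and adds $2^{n+1}-2$ further assortments.

In the first $2^n$ of these iterations, $\lambda_n\le\eta$. By (7), their value is at most

$$
140\kappa J^2+4n\kappa+\eta c(n)\ \le\ \Big(\frac{141}{M}+\eta\Big)c(n)\ \le\ 2\eta c(n)\ \le\ \frac{c(n)}{8n}. \tag{8}
$$

The value never decreases, so (8) also covers the iterations of D.2. Inequality (4) still holds, and Theorem 4.4 follows. ∎

### D.4 Proof of Corollary 4.5

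Use the instance of D.1 with normalized fares, and let the true parameter $v^*$ be $\sqrt2$ times the parameter defined there. The numbers $v^*(i)$, $1/v^*(i)$ and $1/\mathrm{Opt}$ are all polynomially bounded in $n$.

Each singleton is offered $T^{2/3}/N$ times. By Hoeffding's inequality, once $T$ exceeds a polynomial in $n$, all ratios $\hat v(i)/v^*(i)$ lie in $[2^{-1/2},2^{1/2}]$ with probability at least $1-1/T$.

On this event, (8) applies to LP$(\hat v)$, and (4) applies to LP$(v^*)$. The solution returned by CG thus has estimated revenue at most $\mathrm{Opt}/(8n)$ per period. True and estimated choice probabilities differ by a factor of at most 2. The total expected revenue is therefore at most

$$
T^{2/3}+1+\frac{T\,\mathrm{Opt}}{4n}.
$$

This is at most $T\,\mathrm{Opt}/n$ once $T$ exceeds a polynomial in $n$. ∎

## Appendix E. Proof of Theorem 4.6

Take the counter with $m=2$ and $n$ levels, and add 8 to each fare. The symbols $G_S$ and $W$ keep their meaning for the original fares. Introduce two more kinds of products:

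- a set $F$ of $16s$ products that use no resource, each with fare 16 and $v=1/(16s)$;
- for each level $j$, a *decoy* that uses resource $j$, with fare 8 and $v=1$.

**The first iteration.** In any assortment of the initial pool, the products of $F$ earn at most 1 per period. The other products earn at most $9\sum_jc(j)\le1$ in total. So the value is at most 2, and every optimal dual solution has $z\le2$.

The decoy singletons give $\lambda_j\ge8-2z\ge4$. Every product outside $F$ then has $\tilde r\le5$. Since $\tilde R(F)=8$, we have $8\le\zeta<16$. By Lemma 3.1, the unique maximizer is $F$, and CG adds it.

**The later iterations.** The constraint for $F$ gives $z=8+z'$ with $z'\ge0$. An assortment $S$ of the initial pool satisfies

$$
\sum_{i\in S}v(i)(r(i)-8)\le\tfrac12+W\le8 .
$$

Its expected revenue is thus at most 8, and its constraint is now redundant. For a set $S$ of counter products, the constraint for $F\cup S$ reads

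$$
G_S(\lambda)+(2+v(S))z'\ge0 .
$$

Suppose that every assortment added after $F$ has this form, and let $\mathcal P$ be the family of their counter parts. By Lemma 5.1, the unique dual optimum is $\lambda=\lambda^{\mathcal P}$, $z=8$.

For any assortment $S'$,

$$
\tilde R(S')-8=\frac{\sum_{i\in S'}v(i)(\tilde r(i)-8)-8}{1+v(S')}\le W .
$$

If some counter product $i$ is open, then $\tilde R(F\cup\{i\})>8$, so $0<\zeta-8\le W$. In that case, the products of $F$ have positive scores and the decoys have negative scores. The scores of the counter products obey the bounds of Lemma 5.3, with $\zeta-8$ in place of $\zeta$. The unique maximizer is therefore $F$ together with the open products. If all counter products are closed, then $\zeta=8$ and CG stops.

By Lemma 5.4 and induction, CG adds $F\cup S(\sigma)$ for each of the $2^{n+1}-2$ nonfinal states of the list. Counting $F$ as well gives the theorem. ∎
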